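# A Sharp Threshold for the Label Cost of Similarity Learning in Multi-Source Transfer Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer from $N$ sources involves $N$ source-target similarities and about $N^2/2$ similarities among the sources. We determine which of these numbers governs the amount of target data needed. We work in the well-specified free-form Gaussian process model, with a known bounded kernel and known noise variances. The aim is to match, up to a factor $c>1$, the Gaussian process that knows every similarity. Suppose that the information operators of the source designs agree within a factor $\Gamma$, after rescaling and slight regularization, and let $K(\Gamma)=(\Gamma+1)^2/(4\Gamma)$. We prove that the minimax additive error with $m$ target labels is, up to logarithms, $\min\{1,N/m\}$ if $c>K(K(\Gamma))$ and $\min\{1,N^2/m\}$ if $c<K(K(\Gamma))$. The upper bounds hold for every similarity matrix and target input distribution, and the lower bounds use a linear kernel. Thus an arbitrarily mild covariate shift between the sources can raise the label cost of near-optimal transfer from linear to quadratic.

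## 1. Introduction

Multi-source transfer regression (*MSTR*) uses several well-labeled source domains to make up for a poorly labeled target domain. Gaussian process (*GP*) models suit this task because similarities between domains can be written into the covariance function. These similarities are unknown, however, and must be learned while target labels are scarce.

Two modeling choices are common. The free-form model of Bonilla et al. (2008) has a coefficient for each pair of domains, so its size is quadratic in the number $N$ of sources. The economical alternative fits only the $N$ source-target (*S-T*) coefficients. Wei et al. (2017) proved that its most direct version is valid for all kernels only when these coefficients coincide. They proposed a stack of single-source models instead and supported it by experiments. A basic question remained: can a number of target labels linear in $N$ deliver the accuracy of a *GP* that knows all the similarities?

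We show that the answer changes at an explicit constant. Assume that the free-form prior is correct and that the kernel and noise variances are known. Let $\epsilon_B$ be the error of the *GP* that knows the similarity matrix $B$. Let $\Gamma\ge1$ bound the covariate shift among the source designs (Definition 1), and put

$$K(\Gamma)=\frac{(\Gamma+1)^2}{4\Gamma},\qquad \kappa(\Gamma)=K(K(\Gamma))=1+\frac{(\Gamma-1)^4}{16\Gamma(\Gamma+1)^2}.$$

Our main result, Theorem 5, concerns guarantees of the form $c\,\epsilon_B+\text{remainder}$ with $m$ target labels. Up to logarithms, the best worst-case remainder is $\min\{1,N/m\}$ for $c>\kappa(\Gamma)$ and $\min\{1,N^2/m\}$ for $1<c<\kappa(\Gamma)$.

This has three consequences.

- Without shift, $\kappa(1)=1$, so nearly linearly many labels suffice for every $c>1$.
- With any shift, quadratically many can be needed for $c$ close to one. This happens even when all input densities are within one percent of each other (Corollary 1).
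- Since $\kappa(\Gamma)\sim\Gamma/16$, no fixed factor is attainable with $o(N^2)$ labels over unrestricted designs.

Our predictor for the threshold searches an exponentially large set. For $c>K(\Gamma)$, a stack of single-source models already attains the linear rate. It runs in polynomial time once the reference operator and constants of Definition 1 are supplied. At $\Gamma=10$, the constants $K$ and $\kappa$ are about $3.03$ and $1.34$.

## 2. Related Work

Transfer covariance functions were studied by Cao et al. (2010) for one source and by Wei et al. (2017; 2023) for several. Stacking was brought to *MSTR* by Pardoe & Stone (2010). The generalization analyses of Chai (2009), Ashton & Sollich (2012) and Wei et al. (2017) treat the similarities as known, and Ashton and Sollich name learned similarities as future work.

Closest to our question are results on estimated similarities. Solnon et al. (2012) prove oracle inequalities when all tasks share a design. Trippe et al. (2021) analyze empirical Bayes for our prior under identical orthogonal designs. Both measure error summed over tasks. For differing designs, Chen et al. (2026) separate the oracle gain from an estimation penalty, and Hvarfner et al. (2026) document failures to recover task correlations.

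Another line studies adaptation to unknown *S-T* discrepancies (Hanneke & Kpotufe, 2022; Hanneke & Xu, 2026; Chakraborty & Maity, 2026). Its oracles do not know the dependence among the sources. To our knowledge, no earlier work identifies the transition between linear and quadratic label cost.

Several of our tools are classical. Cleveland (1971) applied the Kantorovich constant $K$ to prediction under a wrong covariance. Lemma 3 uses the Chebyshev argument behind conjugate gradients (Saad, 2003). Section 5.2 uses Gaussian data splitting by added noise (Rasines & Young, 2023). The rate $N/m$ is familiar from linear aggregation (Tsybakov, 2003).

## 3. Problem Statement

The target has index $0$ and the sources have indices $1,\dots,N$. Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel with $k(x,x)\le1$ and separable feature space $\mathcal H$. The latent functions are centered and jointly Gaussian, with

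$$\operatorname{Cov}(f_i(x),f_j(x'))=B_{ij}\,k(x,x').$$

Here $B$ is an unknown positive semi-definite (*PSD*) matrix with unit diagonal. We write $f_i=\langle\theta_i,\phi(\cdot)\rangle$, where the coordinates of $(\theta_0,\dots,\theta_N)$ along an orthonormal basis are independent $\mathcal N(0,B)$ vectors. The transfer covariance function analyzed by Wei et al. (2017) is the case $B_{ij}=1$ for all $i,j\ge1$.

Source $i$ has fixed inputs $x_{i1},\dots,x_{in_i}$. The target has $m$ independent inputs from an arbitrary distribution $p$. Labels in domain $i$ carry independent $\mathcal N(0,\sigma_i^2)$ noise with $\sigma_i>0$. A possibly randomized predictor knows $k$ and the $\sigma_i$, but neither $B$ nor $p$. Its generalization error is

$$\mathcal R_B(\hat f)=\mathbb E(\hat f(x)-f_0(x))^2,\qquad x\sim p,$$

where the expectation also covers the latent functions and the data. The *oracle* is the posterior mean under the true $B$, and its error is $\epsilon_B$.

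The *information operator* of source $i$ is $A_i=\sigma_i^{-2}\sum_l\phi(x_{il})\phi(x_{il})^\top$.

**Definition 1.** The source designs are *$\Gamma$-comparable* if there are a *PSD* operator $\Lambda$ and numbers $a_i>0$ and $\tau_i\in[0,N^{-2}]$ such that

$$a_i\Lambda/\Gamma\preceq A_i+\tau_iI\preceq a_i\Lambda,\qquad i=1,\dots,N.$$

The $a_i$ allow unequal sample sizes and noise levels. The $\tau_i$ allow sources to have different input points when $\mathcal H$ is infinite-dimensional (Section 6). Neither $B$ nor $p$ is restricted.

Throughout, $S=2+N+m+\sum_in_i/\sigma_i^2$ and $\ell=\log S$. The number $\delta>0$ is sufficiently small. Constants in $O(\cdot)$ depend only on $\Gamma$ and $\sigma_0$. Constants called $C$ may also depend on $\delta$ or $c$.

## 4. *GP* with Free-Form Transfer Covariance Function

We first show that quadratically many labels always suffice, and then that they can be necessary.

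### 4.1. Generalization Bound for Arbitrary Designs

For a *PSD* operator $V$, let $e_j(V)$ be the expected posterior variance at $x\sim p$ of a *GP* with covariance $\langle\phi(x),V\phi(x')\rangle$ after $j$ target labels. It is the least error of a linear predictor. Hence it is monotone in $V$, and $e_j(cV)\le c\,e_j(V)$ for $c\ge1$. Moreover $\epsilon_B=e_m(V_B)$, where $V_B\preceq I$ is the covariance of $\theta_0$ given the source labels.

**Lemma 1.** *Let $V$ and $\Pi$ be PSD operators of norm $O(1)$, and let $j\ge1$.*

*(a) $e_{j-1}(V)\le(1+O(1/j))\,e_j(V)$.*

*(b) $e_j(V+\Pi)\le e_j(V)+O(\operatorname{rank}\Pi/j)$.*

*(c) For fixed $z$, the GP predictor applied to the noiseless values of $g=\langle V^{1/2}z,\phi(\cdot)\rangle$ has mean squared error $O(\|z\|^2/j)$.*

*Proof.* (a) Let $\alpha$ be the prediction weights and $Q$ the inverse covariance matrix of the labels. Deleting label $l$ raises the posterior variance by $\alpha_l^2/Q_{ll}$, and $1/Q_{ll}\le\sigma_0^2+\|V\|$. Also, $\sigma_0^2\|\alpha\|^2$ is at most the posterior variance. Average over $l$.

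(b) Now let $Q$ and $Q'$ be the inverse covariance matrices of $j+1$ labels under $V$ and $V+\Pi$. For every $l$ we have $e_j(V)=\mathbb E[1/Q_{ll}]-\sigma_0^2$, and likewise for $Q'$. The matrix $Q-Q'$ is *PSD*, with norm at most $\sigma_0^{-2}$ and rank at most $\operatorname{rank}\Pi$. Thus

$$\sum_l(1/Q'_{ll}-1/Q_{ll})=O(\operatorname{tr}(Q-Q'))=O(\operatorname{rank}\Pi).$$

(c) Let $\mathbf g$ hold the values of $g$ at $j+1$ inputs. The leave-one-out errors are $(Q\mathbf g)_l/Q_{ll}$. Their squares sum to $O(\mathbf g^\top Q\mathbf g)=O(\|z\|^2)$, and they are exchangeable. □

In all upper bounds we may assume $m\ge1/\delta$, since predicting zero has error at most one. We hold out two blocks of $\lceil\delta m\rceil$ target points and train on the other $m_1$. By Lemma 1(a),

$$e_{m_1}(V_B)\le(1+O(\delta))\,\epsilon_B.\tag{1}$$

**Lemma 2.** *Suppose that the functions and the event below are defined without one of the held-out blocks.*

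*(a) From $M$ candidate functions one can form a predictor whose error, for every candidate $g$ and event $\mathcal E$, is at most*

$$\mathbb E[\mathbf 1_{\mathcal E}(g(x)-f_0(x))^2]+C\ell\left(\mathbb P(\mathcal E^c)+\frac{1+\log M}{m}\right).$$

*(b) From a feature map $z$ with values in $\mathbb R^D$ and $\mathbb E\|z(x)\|^2\le S^C$, one can form a predictor whose error, for every fixed $w$ with $\mathcal R_B(w\cdot z)\le C$, is at most*

$$\mathcal R_B(w\cdot z)+C(\|w\|^2+D\ell^2)/m.$$

*The running times are polynomial in $M$, $D$ and $m$.*

*Proof.* We use two deterministic regret bounds for squared loss with labels in $[-T,T]$ (Cesa-Bianchi & Lugosi, 2006, Chapters 3 and 11). Exponential weights over $M$ experts with values in $[-T,T]$ has regret at most $8T^2\log M$. The Vovk–Azoury–Warmuth forecaster has regret at most $\|w\|^2+T^2D\log(1+\sum_t\|z_t\|^2/D)$ against $w$.

Take $T=C\sqrt\ell$, so that a target label satisfies $\mathbb E[y^2\mathbf 1_{|y|>T}]\le m^{-2}$. Run the relevant algorithm through the block, clipping labels and predictions to $[-T,T]$. In (a), also clip the experts.

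Restoring the true label raises the algorithm's expected loss by at most $4m^{-2}$ per round. In (a), the comparator's clipped loss is at most its unclipped loss on $\mathcal E$, and at most $4T^2$ elsewhere. In (b), clipping the label changes the comparator's expected loss by at most $C/m$, by Cauchy–Schwarz. Take expectations, subtract $\sigma_0^2$, and output the average of the successive predictors. Jensen's inequality gives both claims. □

**Theorem 1.** *For arbitrary source designs there is a predictor such that, for all $B$ and $p$,*

$$\mathcal R_B\le(1+O(\delta))\,\epsilon_B+CN^2\ell^2/m.$$

*Proof.* Let $S'=1+m/\sigma_0^2+\sum_in_i/\sigma_i^2$ and $u=1/(mS')$. Rounding the entries of $B+uI$ to multiples of $u/(N+1)$ gives a matrix $B'$ with $B\preceq B'\preceq B+2uI$. There are at most $\exp(CN^2\ell)$ such matrices. Each gives a candidate, its posterior mean from the source labels and the $m_1$ target labels.

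A linear predictor with weights $\alpha$ has error

$$\sum_{i,j}B_{ij}\langle r_i,r_j\rangle+\sum_{i,l}\sigma_i^2\alpha_{il}^2,\qquad r_i=\mathbf 1_{i=0}\,\phi(x)-\sum_l\alpha_{il}\phi(x_{il}).$$

This is monotone in $B$. The weights optimal for $B$ satisfy $\sum\sigma_i^2\alpha_{il}^2\le1$, so $\sum_i\|r_i\|^2\le(1+\|\alpha\|_1)^2\le2S'$. Their expected error under $B'$ is therefore at most $e_{m_1}(V_B)+4/m$. The candidate for $B'$ does no worse under $B'$, and hence under $B$. Apply (1) and Lemma 2(a). □

### 4.2. Lower Bound under Mild Covariate Shift

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Let the parameter have density $\pi$, and let the labels be Gaussian with a parameter-dependent mean $\mathbf f$ and identity covariance. Let a dot denote differentiation along a smooth vector field $X$ on the parameter space. Every estimator of a smooth function $u$ of the parameter satisfies

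$$\mathbb E(\hat u-u)^2\ge\frac{(\mathbb E\dot u)^2}{\mathbb E\|\dot{\mathbf f}\|^2+\mathbb E(\operatorname{div}(\pi X)/\pi)^2}.\tag{2}$$

This follows from integration by parts and Cauchy–Schwarz. Our parameters are Gaussian or uniform on a circle, so there are no boundary terms.

**Theorem 2.** *Let $1\le c<\kappa(\Gamma)$, $N\ge C$ and $m\ge1$. There is a problem with a linear kernel, unit noise variances and $\Gamma$-comparable designs of a common size $n\in[m,C(N^2+m)]$ on which every predictor satisfies, for some $B$,*

$$\mathcal R_B\ge c\,\epsilon_B+C^{-1}\min\{1,N^2/m\}.$$

*Proof.* Put $t=(\Gamma-1)/(\Gamma+1)$ and $\omega=t/(2-t^2)$. Then

$$\kappa(\Gamma)=\frac{(2-t^2)^2}{4(1-t^2)}.$$

*Construction.* Let $J\in(N/10,N/5]$ be a power of two. Let $H$ be a $J\times J$ Hadamard matrix with columns indexed $0,\dots,J-1$, where column $0$ is all ones. Set

$$s=\lfloor\delta J\rfloor\ge1,\qquad \nu=\delta^{-1}(1+m/(Js)).$$

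Inputs lie in the unit ball of $\mathbb R^{Js}$. Its basis vectors $e_{jk}$ form blocks $j=0,\dots,J-1$, with $k=1,\dots,s$ in each block. Let $\Lambda$ equal $\nu JI$ on block $0$ and $\nu I$ on the other blocks. The target input is $e_{jk}$ with probability proportional to its eigenvalue. The blocks $j\ge1$ then have total probability $p_*=(J-1)/(2J-1)\ge1/3$.

Draw independent standard Gaussian vectors $h_0,\dots,h_{J-1},z_1,\dots,z_J\in\mathbb R^{Js}$ and put $\theta_0=h_0$. Independently draw $W_j\sim\mathcal N(0,(\delta/J)I_J)$ for $1\le j<J$, and let $w_j=(1+\|W_j\|^2)^{1/2}$. Each source has a vector $\theta_i$ and a matrix $U_i$, as follows.

| Sources | $\theta_i$ | $U_i$ |
|---|---|---|
| Type I: two for each row $l$ of $H$ | $J^{-1/2}\sum_{j\ge0}H_{lj}h_j$ | $H_{lj}I$ on block $j\ge1$, zero on block $0$ |
| Type II: $(j,\pm)$ for $1\le j<J$ | $(h_j\pm\sum_lW_{jl}z_l)/w_j$ | $\pm\sum_k(e_{jk}e_{0k}^\top+e_{0k}e_{jk}^\top)$ |
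| Type III: one for each $l$ | $z_l$ | $0$ |

Any remaining sources are independent of everything else and have $U_i=0$. Given $W$, this is our model for a matrix $B(W)$ with unit diagonal.

Choose designs with $A_i=\Lambda^{1/2}(I-tU_i)\Lambda^{1/2}$. They are $\Gamma$-comparable because $\|U_i\|\le1$. Repeating scaled eigenvectors of $A_i$ and padding with zeros realizes each design with $n=\lceil2\operatorname{tr}\Lambda\rceil+Js$ points, which is in the stated range.

*The oracle.* Least squares in source $i$ gives $Y_i=\Lambda^{1/2}\theta_i+\text{noise}$. The noise covariance is $(I-tU_i)^{-1}$, which equals $(I+tU_i)/(1-t^2)$ on the range of $U_i$. Fix $j\ge1$ and $k$. Writing $l(i)$ for the row of a type I source, form

$$T_0=\frac1{2\sqrt J}\sum_{i\in\mathrm I}Y_i(j,k),\qquad T_1=\frac1{2\sqrt J}\sum_{i\in\mathrm I}H_{l(i)j}Y_i(j,k),$$

$$T_2=\frac{w_j}2\sum_\pm\big[Y_{j,\pm}(j,k)\mp tY_{j,\pm}(0,k)\big]+t\sum_lW_{jl}Y_{\mathrm{III},l}(0,k).$$

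The signal in $T_0$ is $\sqrt\nu\,h_0(j,k)$. The signal in both $T_1$ and $T_2$ is $\sqrt\nu\,h_j(j,k)$. The noises in $T_0$ and $T_1$ have variance $1/(2(1-t^2))$ and correlation $t$. The noise in $T_2$ is independent of them. Its variance is $w_j^2/2+t^2\|W_j\|^2$, with mean $1/2+O(\delta)$.

Hence $T_0-\omega(T_1-T_2)$ estimates $\sqrt\nu\,h_0(j,k)$ with mean squared error

$$\frac{1-2t\omega+\omega^2}{2(1-t^2)}+\frac{\omega^2}2+O(\delta)=\frac1{2-t^2}+O(\delta).$$

On block $0$, the analogue of $T_0$ estimates $h_0(0,k)$ with error $1/(2\nu J)\le\delta/\nu$ after rescaling. Therefore

$$\mathbb E_W\,\epsilon_{B(W)}\le\frac{p_*}\nu\left(\frac1{2-t^2}+O(\delta)\right).\tag{3}$$

*An arbitrary predictor.* Projecting it in $L^2(p)$ onto linear functions cannot increase its error. It therefore suffices to bound the error in each coordinate $u=h_0(j,k)$ with $j\ge1$.

Let $Z$ be the $J\times s$ matrix with entries $z_l(0,k')$. Apply (2) along the field

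$$\dot h_0=e_{jk},\qquad\dot h_j=\omega e_{jk},\qquad\dot W_j=t\omega J^{-1/2}Z(Z^\top Z)^{-1}e_k,$$

where $e_k\in\mathbb R^s$ and all other parameters stay fixed. Then $\dot u=1$. The variable $\|\dot W_j\|^2$ has the law of $t^2\omega^2/(J\chi^2_{J-s+1})$, so $\mathbb E\|\dot W_j\|^4=O(J^{-4})$.

We now bound the denominator of (2). The field depends only on coordinates that it does not move. The prior term is therefore $1+\omega^2+(J/\delta)\mathbb E\|\dot W_j\|^2=O(1)$. The target labels contribute at most $m/(Js)$. Both quantities are $O(\delta\nu)$.

Source $i$ contributes $\mathbb E\langle\dot\theta_i,A_i\dot\theta_i\rangle$. The type I sources together give $2\nu(1-2t\omega+\omega^2)$. The only other sources that move are $(j,\pm)$, for which

$$\Lambda^{1/2}\dot\theta_{j,\pm}=\frac{\omega\sqrt\nu}{w_j}(e_{jk}\pm te_{0k})\pm\frac{\sqrt\nu}{w_j}\sum_l\dot W_{jl}\bar z_l-\frac{\dot w_j}{w_j}\Lambda^{1/2}\theta_{j,\pm}.$$

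Here $\bar z_l$ is $z_l$ with block $0$ set to zero. On the first term, the quadratic form $I-tU_i$ is at most $\nu\omega^2(1-t^2)$. The second term has mean square $O(\nu s/J)=O(\delta\nu)$, because the $\bar z_l$ are independent of $Z$. The third has mean square $O(J^{-2}\operatorname{tr}\Lambda)=O(\delta\nu)$ by Cauchy–Schwarz, because $|\dot w_j/w_j|\le\|\dot W_j\|$ and $\theta_{j,\pm}$ is standard Gaussian.

The denominator is thus at most

$$2\nu\big(1-2t\omega+(2-t^2)\omega^2\big)+O(\sqrt\delta\,\nu)=\nu\left(\frac{4(1-t^2)}{2-t^2}+O(\sqrt\delta)\right).$$

Summing over coordinates and using (3), we obtain

$$\mathbb E_W\big[\mathcal R_{B(W)}-c\,\epsilon_{B(W)}\big]\ge\frac{p_*}\nu\left(\frac{\kappa(\Gamma)-c}{2-t^2}-O(\sqrt\delta)\right).$$

Fix $\delta$ so that the bracket is positive. Since $1/\nu\ge C^{-1}\min\{1,N^2/m\}$, some $W$ gives the claim. □

The same effect occurs with randomly sampled inputs.

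**Corollary 1.** *Let $0<\varrho\le1$ and $c=1+\varrho^4/64$. For $N\ge C$, the lower bound of Theorem 2 holds for a linear-kernel problem in which each source has at most $C(N^2+m)$ i.i.d. inputs, whose density relative to $p$ lies in $[1-\varrho,1+\varrho]$. Both errors are averaged over these inputs.*

*Proof.* Use the construction with $t=\varrho/2$, so that $c<\kappa(\Gamma)$. Let $q_1$ be its target distribution scaled by $\sqrt\delta$. Let $q_2$ be the law of

$$\sqrt{\delta s/\operatorname{tr}\Lambda}\;\Lambda^{1/2}\Big(e_{0k}+\sum_{j\ge1}\zeta_je_{jk}\Big),$$

with $k$ uniform and independent uniform signs $\zeta_j$. Both laws satisfy $\|x\|^2=\delta$ and have second moment $\delta\Lambda/\operatorname{tr}\Lambda$. Let $p$ be the equal mixture of $q_1$, $q_2$ and an atom at zero.

For type I sources, reweight block $j\ge1$ of $q_1$ by $1-2tH_{lj}$, and restore the total mass at zero. For source $(j,\pm)$, reweight $q_2$ by $1\mp2t\zeta_j$. All other sources use $p$. Take $n=3\operatorname{tr}\Lambda/(2\delta)$, increasing $\nu$ slightly to make it an integer. The expected information operators are then exactly the $A_i$ above. Only these expectations enter (2), and the target contribution has decreased.

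For the oracle, use $Y_i=\Lambda^{1/2}A_i^{-1}\sum_ly_{il}x_{il}$. Given the $\theta_i$, these statistics are independent and unbiased for $\Lambda^{1/2}\theta_i$. Their noise covariances given $W$ are at most $(1+\delta)(I-tU_i)^{-1}$, since $\mathbb E[y^2\mid x,W]\le1+\delta$. Both estimates in the proof therefore persist, multiplied by the common factor $2\delta/3$. □

The obstacle lies in block $0$. It has too few coordinates for the source-source similarities $W$ to be learned there. The differences between the designs make these similarities useful for predicting every other block.

## 5. Multi-Scale Transfer Stacking

We now prove linear upper bounds for $\Gamma$-comparable designs. We first analyze a stack of single-source models, and then improve it by estimating source-source dependence. We may assume

$$\eta:=\sqrt{2/N}\le\delta^2.$$

For smaller $N$, Theorem 1 already gives the bounds below, with polynomially many candidates.

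### 5.1. Stacking of Single-Source Models

Let $\mathcal H_0$ be the finite-dimensional span of the source features, and compress the operators of Definition 1 to it. Rescale so that $\max_ia_i=1$. Add $N^{-2}I$ to $\Lambda$ and $a_iN^{-2}$ to $\tau_i$. Then round the eigenvalues of $\Lambda$ up to powers of $1+\delta$. With $\gamma=(1+\delta)\Gamma$, we have

$$a_i\Lambda/\gamma\preceq\bar A_i:=A_i+\tau_iI\preceq a_i\Lambda,\qquad0<\tau_i\le2N^{-2}.$$

The spectrum of $\Lambda$ lies in $[N^{-2},\gamma S]$. Let $\mu_1<\dots<\mu_L$ be the powers of $1+\delta$ in this interval, so that $L\le C\ell$. Let $P_b$ project onto the eigenspace of $\mu_b$, which may be trivial.

With independent standard Gaussian vectors $\xi_i\in\mathcal H_0$, define

$$Y_i=(a_i\Lambda)^{1/2}\bar A_i^{-1}\Big(\sigma_i^{-2}\sum_ly_{il}\phi(x_{il})+\sqrt{\tau_i}\,\xi_i\Big).$$

The base models are $\psi_{bi}(x)=\langle P_bY_i,\phi(x)\rangle$. Each is one spectral band of a perturbed ridge fit to a single source.

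**The ideal model.** For the analysis, put $Y_i^*=Y_i+\tau_i(a_i\Lambda)^{1/2}\bar A_i^{-1}\theta_i$, with $\theta_i$ restricted to $\mathcal H_0$. Then $Y_i^*$ equals $(a_i\Lambda)^{1/2}\theta_i$ plus independent Gaussian noise with the known covariance

$$R_i=a_i\Lambda^{1/2}\bar A_i^{-1}\Lambda^{1/2},\qquad I\preceq R_i\preceq\gamma I.$$

Write $R=\bigoplus_iR_i$ and $V=\operatorname{Cov}(\theta_0\mid Y^*)$. We need two facts.

**(F1)** $e_{m_1}(V)\le(1+O(\delta))\epsilon_B$. Indeed, $Y_i^*$ has information operator $\bar A_i\succeq A_i$. Hence $V\preceq V_B$, and (1) applies.

**(F2)** Consider a linear functional of $\theta_0$, $Y$ and any independent noise. Replacing $Y$ by $Y^*$ changes its standard deviation by a factor between $(1+\eta)^{-1}$ and $1+\eta$. Indeed, both versions contain a term $\sum_i\sqrt{\tau_i}\langle\alpha_i,\xi_i\rangle$ that is independent of the rest. They differ by $\sum_i\tau_i\langle\alpha_i,\theta_i\rangle$, whose variance is at most $N\sum_i\tau_i^2\|\alpha_i\|^2\le\eta^2\sum_i\tau_i\|\alpha_i\|^2$.

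**The reference model.** Replace $R$ by $I$ in the ideal model. Coordinates along an eigenbasis of $\Lambda$ then become independent. For one coordinate in band $b$, the $N$ source observations have covariance

$$C_b=I+\mu_b\big(\sqrt{a_ia_j}B_{ij}\big)_{i,j\ge1}.$$

Regressing the same coordinate of $\theta_0$ on them gives coefficients $\beta_b\in\mathbb R^N$ and residual variance

$$v_b=\min_{u\in\mathbb R^N}\Big\{\operatorname{Var}\Big(\vartheta_0-\sum_iu_i\sqrt{a_i}\,\vartheta_i\Big)+\|u\|^2/\mu_b\Big\},\qquad\vartheta\sim\mathcal N(0,B).$$

The minimizer is $u=\sqrt{\mu_b}\beta_b$, and the first term is at least $(1-\sqrt N\|u\|)_+^2$. Hence

$$\|\beta_b\|^2\le v_b\le1,\qquad v_b\ge\frac1{1+N\mu_b},\qquad\frac{v_b}{1+\delta}\le v_{b+1}\le v_b.\tag{4}$$

In the reference model, the best predictor thus depends on $B$ through only $(N+1)L$ numbers. The next lemma measures the cost of using it in the ideal model, before and after one correction.

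**Lemma 3.** *Let $E$ be a Euclidean space, let $I\preceq T\preceq\gamma I$, and let $w_0$ be a unit vector. For a subspace $E'$ containing $w_0$, set*

$$\operatorname{val}(E')=\min\{\langle w,Tw\rangle:w\in E',\ \langle w,w_0\rangle=1\}.$$

*(a) $\langle w_0,Tw_0\rangle\le K(\gamma)\operatorname{val}(E)$.*

*(b) If $\operatorname{dist}(Tw_0,E')\le\delta$, then $\operatorname{val}(E')\le(\kappa(\gamma)+O(\delta))\operatorname{val}(E)$.*

*Proof.* We have $1/\operatorname{val}(E')=\max_{w\in E'}\{2\langle w,w_0\rangle-\langle w,Tw\rangle\}$. Let $q$ be a polynomial with $q(0)=1$. At $w=T^{-1}(I-q(T))w_0$, the objective equals

$$\langle w_0,T^{-1}(I-q(T)^2)w_0\rangle\ge\Big(1-\max_{[1,\gamma]}q^2\Big)\Big/\operatorname{val}(E).$$

Put $t=(\gamma-1)/(\gamma+1)$ and $y(x)=1-2x/(1+\gamma)$, so that $|y|\le t$ on $[1,\gamma]$.

For (a), take $q=y$. Then $w$ is a multiple of $w_0$, and $1-\max q^2=1/K(\gamma)$.

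For (b), take $q=(2y^2-t^2)/(2-t^2)$. Then $1-\max q^2=1/\kappa(\gamma)$, and $w$ is a combination of $w_0$ and $Tw_0$ with bounded coefficients. Projecting $w$ onto $E'$ changes the objective by $O(\delta)$. The claim follows since $\operatorname{val}(E)\le\gamma$. □

In our applications, $E$ is spanned by the quantity to be predicted and the data. The inner product is covariance in one model, and $\langle w,Tw\rangle$ is variance in another. The vector $w_0$ is the normalized error of the predictor that is optimal in the first model. It is orthogonal to the data, so $\langle w,w_0\rangle=1$ describes the errors of all linear predictors.

**Theorem 3.** *For $\Gamma$-comparable designs there is a stack of the base models $\psi_{bi}$ such that, for all $B$ and $p$,*

$$\mathcal R_B\le(K(\Gamma)+O(\delta))\,\epsilon_B+CN\ell^3/m.$$

*Given $\Lambda$ on $\mathcal H_0$ and the $a_i,\tau_i$, its cost in standard linear-algebra operations is polynomial in $S$ and the number of data points, for fixed $\Gamma$, $\sigma_0$ and $\delta$.*

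*Proof.* Round each $v_b$ up to a power $\hat v_b$ of $1+\delta$. By (4), $v_1\ge1/3$ and consecutive exponents differ by $0$ or $1$. There are therefore at most $C2^L\le S^C$ possible profiles $\hat v$.

For each profile, fit a *GP* to the $m_1$ target points with prior mean $\sum_{b,i}w_{bi}\psi_{bi}$. Its covariance operator is $\sum_b\hat v_bP_b$ on $\mathcal H_0$ and $I$ on $\mathcal H_0^\perp$.

For the correct profile and $w=\beta$, this is the optimal predictor in the reference model with $v$ replaced by $\hat v$. The ideal variance of any linear functional is between $(1+\delta)^{-1}$ and $\gamma$ times its variance in that model. After rescaling, Lemma 3(a) bounds the ideal error by $K((1+\delta)\gamma)\,e_{m_1}(V)$. By (F1) and (F2), the actual error is at most $(K(\Gamma)+O(\delta))\epsilon_B$.

For a fixed profile, the prediction is linear in $(1,w)\in\mathbb R^{NL+1}$. The corresponding features have second moments at most $S^C$, because the *GP* weights have norm at most $1/\sigma_0$. Also $\|\beta\|^2\le L$. Learn $w$ on the first held-out block by Lemma 2(b), and combine the profiles on the second by Lemma 2(a). □

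Unlike the stack of Wei et al. (2017), this one uses signed weights that vary across bands. It estimates no source-source similarity explicitly.

### 5.2. Improved Stacking with Source-Source Dependence

The correction in Lemma 3(b) needs the matrices $C_b$. These can be estimated from source labels by giving up about $N$ coordinates in each band, and by discarding smaller bands entirely. We first bound the resulting loss.

**Proposition 1.** *Let $F=\bigoplus_bF_b$, with $F_b$ in the range of $P_b$. Let $G$ be its orthogonal complement in $\mathcal H_0$, and let $V_G=\operatorname{Cov}(\theta_0\mid P_GY^*)$. Then*

$$V_G\preceq(\kappa(\Gamma)+O(\delta))V+\Pi,$$

*where $0\preceq\Pi\preceq I$ and $\operatorname{rank}\Pi\le(1+\gamma^2L/\delta^2)\dim F$.*

*Proof.* For $h\in G$, put

$$\alpha_i(h)=\sum_b\beta_{bi}P_bh\in G,\qquad|h|^2=\sum_bv_b\|P_bh\|^2.$$

Define $M:(G,|\cdot|)\to F^N$ by $Mh=(P_FR_i\alpha_i(h))_{i}$. By (4), its Hilbert–Schmidt norm satisfies

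$$\|M\|_{\rm HS}^2\le\sum_{b,i}\frac{\beta_{bi}^2}{v_b}\|P_FR_i\|_{\rm HS}^2\le\gamma^2L\dim F.\tag{5}$$

Hence $\|Mh\|\le\delta|h|$ on a subspace of $G$ of codimension at most $\gamma^2L\dim F/\delta^2$. Fix $h$ in this subspace with $|h|=1$.

Let $E$ consist of the functionals $u\langle h,\theta_0\rangle-\langle\alpha,Y^*\rangle$ with $u\in\mathbb R$ and $\alpha\in\mathcal H_0^N$. Give it the reference covariance as inner product, and let $T$ represent the ideal covariance. Let $E'$ be the subspace where $\alpha\in G^N$, and let

$$w_0=\langle h,\theta_0\rangle-\langle\alpha(h),Y^*\rangle.$$

Then $w_0$ is a unit vector in $E'$, $\operatorname{val}(E)=\langle h,Vh\rangle$ and $\operatorname{val}(E')=\langle h,V_Gh\rangle$.

The orthogonal complement of $E'$ consists of the functionals $w=\langle\alpha,Y^*\rangle$ with $\alpha\in F^N$. Each has norm at least $\|\alpha\|$, and

$$\langle Tw_0,w\rangle=-\langle\alpha(h),(R-I)\alpha\rangle=-\langle Mh,\alpha\rangle.$$

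Thus $\operatorname{dist}(Tw_0,E')\le\delta$. Lemma 3(b) gives $\langle h,V_Gh\rangle\le c'\langle h,Vh\rangle$ with $1\le c'=\kappa(\Gamma)+O(\delta)$.

On $\mathcal H_0^\perp$, both operators act as the identity. So $V_G-c'V$ is nonpositive on a subspace whose codimension is at most the stated rank. Take $\Pi$ to be its positive part. Then $\Pi\preceq I$, because $V_G\preceq I$. □

Inequality (5) is the source of the linear rate. We discard $N\dim F$ observations, yet the exceptional subspace has dimension at most $CL\dim F$.

**Theorem 4.** *For $\Gamma$-comparable designs there is a predictor such that, for all $B$ and $p$,*

$$\mathcal R_B\le(\kappa(\Gamma)+O(\delta))\,\epsilon_B+CN\ell^3/m.$$

*Proof.* Let $r=\lceil C(N+\ell)\rceil$. In each band, let $F_b$ be spanned by $r$ orthonormal vectors, or be the whole band if it is smaller. Then $\dim F\le CN\ell^2$.

*Splitting the source data.* Put $\rho=\gamma(1+1/\delta)$. Draw independent $\zeta\sim\mathcal N(0,R)$ and $\zeta'\sim\mathcal N(0,\rho I-(1+1/\delta)R)$, and set

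$$Y'=P_G(Y+\sqrt\delta\,\zeta),\qquad Y''=P_F(Y-\zeta/\sqrt\delta+\zeta').$$

In the ideal model, the noises of $Y'$ and $Y''$ are uncorrelated, and their signals involve disjoint coordinates. In that model,

$$X_1=(P_G\theta_0,Y')\quad\text{and}\quad X_2=(P_F\theta_0,Y'')$$

are therefore independent.

*Estimating $C_b$.* Consider a band that is not contained in $F$. The coordinates of $Y''$ in $F_b$ are $r$ vectors in $\mathbb R^N$. In the ideal model they are independent with covariance $C_b+(\rho-1)I$. By (F2), their actual joint covariance is within a factor $1\pm O(\delta^2)$ of the ideal one, in the *PSD* order.

Whiten these vectors by the ideal covariance. Apply Gaussian concentration to their $r$ projections on each direction in a $1/4$-net of the unit sphere, of size at most $9^N$. By the choice of $r$, there is an event $\mathcal E$, determined by $Y''$ and of probability at least $1-1/S$, on which every such band has sample covariance within a factor $1\pm O(\delta^2)$ of $C_b+(\rho-1)I$.

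Subtract $(\rho-1)I$ to obtain $\hat C_b$, and replace it by $I$ if it is not positive definite. Since $C_b+(\rho-1)I\preceq\rho C_b$, on $\mathcal E$ we have

$$(1-O(\delta))C_b\preceq\hat C_b\preceq(1+O(\delta))C_b.$$

*The candidates.* Let each $\hat\beta_b$ range over a grid of mesh $S^{-C}$ in $[-1,1]^N$. Let each $\hat v_b$ range over the powers of $1+\delta$ in $[(1+N\mu_L)^{-1},1]$. There are at most $\exp(CN\ell^2)$ choices.

Each choice defines a covariance $\hat\Omega$ for $(\theta_0,Y')$. On $G$, take the reference model with parameters $(\hat C_b,\hat\beta_b,\hat v_b)$, and add independent noise of covariance $(1+\delta)P_GRP_G-I$ to its observations. On $G^\perp$, let $\theta_0$ be standard Gaussian and independent of the rest. The candidate is the posterior mean under $\hat\Omega$, given $Y'$ and the $m_1$ target labels.

The true parameters $(C_b,\beta_b,v_b)$ would give exactly the ideal covariance $\Omega$ of $(\theta_0,Y')$. In one reference coordinate, a functional with coefficients $(u,\alpha)$ has variance $v_bu^2+\|C_b^{1/2}(\alpha+u\beta_b)\|^2$. By (4), some fixed grid point satisfies $\|C_b^{1/2}(\hat\beta_b-\beta_b)\|^2\le\delta^2v_b$ and $v_b\le\hat v_b\le(1+\delta)v_b$ for all $b$. For this candidate, on $\mathcal E$,

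$$(1-O(\delta))\Omega\preceq\hat\Omega\preceq(1+O(\delta))\Omega.\tag{6}$$

The ideal noise covariance of $Y'$ is $1+\delta$ times that of $P_GY^*$. Hence the candidate's conditional covariance $\hat V$ of $\theta_0$ given $Y'$ satisfies $\hat V\preceq(1+O(\delta))V_G$.

*The error of this candidate.* Condition on $X_2$ in the actual model. This fixes $\hat\Omega$, so for given inputs the prediction error is linear in $(\theta_0,Y')$ and the target noise. Let $z$ be the conditional mean of $(\theta_0,Y')$.

By (F2) and (6), the conditional covariance of $(\theta_0,Y')$ is at most $(1+O(\delta))\hat\Omega$ on $\mathcal E$. The centered part and the target noise thus contribute at most

$$(1+O(\delta))\,e_{m_1}(\hat V)\le(1+O(\delta))\,e_{m_1}(V_G).$$

To control $z$, whiten $X_1$ and $X_2$ by their ideal covariances. By (F2), their actual joint covariance differs from $I$ by $O(\eta)$ in operator norm. Its off-diagonal block has rank at most $(N+1)\dim F$. Therefore

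$$\mathbb E\|\Omega^{-1/2}z\|^2\le\dim F+O(\eta^2)(N+1)\dim F=O(\dim F).$$

Subtract from the first component of $z$ its regression on the second under $\hat\Omega$. By the block inverse formula, the result is $\hat V^{1/2}z'$ with $\|z'\|\le\|\hat\Omega^{-1/2}z\|$. The target inputs are independent of $X_2$. Lemma 1(c) and (6) therefore bound the expected contribution of $z$ on $\mathcal E$ by $O(\dim F/m)$.

Finally, Proposition 1, Lemma 1(b) and (F1) give

$$e_{m_1}(V_G)\le(\kappa(\Gamma)+O(\delta))\,\epsilon_B+CN\ell^3/m.$$

Combining the candidates by Lemma 2(a) adds at most $CN\ell^3/m$. □

### 5.3. Complexity Analysis

It remains to show that a large factor $c$ cannot remove the linear term.

**Proposition 2.** *Let $c\ge1$, $N\ge2$ and $m\ge1$. There is a problem with a linear kernel, unit noise variances and identical source designs of size $n\in[m,C(N+m)]$ on which every predictor satisfies, for some $B$,*

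$$\mathcal R_B\ge c\,\epsilon_B+C^{-1}\min\{1,N/m\}.$$

*Proof.* Let $J=\lfloor N/2\rfloor$, and let $p$ be uniform on the basis vectors of $\mathbb R^J$. Take independent sources, and call $2J$ of their parameter vectors $z_l,z'_l$. With independent uniform angles $\varphi_l$, put

$$\theta_0=J^{-1/2}\sum_l(z_l\cos\varphi_l+z'_l\sin\varphi_l).$$

Each source observes each basis vector $\nu=\lceil2c(1+4m/J)\rceil$ times. The oracle knows the angles, so $\epsilon_B\le1/\nu$.

For $u=\theta_0(k)$, apply (2) with $\dot\varphi_l=\partial u/\partial\varphi_l$. Given the angles, the variables $\partial\theta_0(k')/\partial\varphi_l$ are independent $\mathcal N(0,1/J)$. Hence $\mathbb E\dot u=1$, $\mathbb E\dot u^2\le3$, and $\mathbb E\dot\theta_0(k')^2=1/J$ for $k'\ne k$. The divergence is $-u$, and the sources do not move. The error, averaged over the angles, is thus at least $(1+4m/J)^{-1}$. This is at least twice $c/\nu$. □

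We can now state the main result.

**Theorem 5.** *Fix $\Gamma\ge1$ and $c>1$ with $c\ne\kappa(\Gamma)$. Let $q=1$ if $c>\kappa(\Gamma)$, and $q=2$ if $c<\kappa(\Gamma)$.*

*(a) For every problem of Section 3 with $\Gamma$-comparable designs, some predictor satisfies*

$$\mathcal R_B\le c\,\epsilon_B+C\min\{1,N^q\ell^3/m\}\quad\text{for all }B\text{ and }p.$$

*(b) For all $N\ge2$ and $m\ge1$ there is such a problem, with a linear kernel, unit noise variances and $\ell\le C\log(N+m)$, on which every predictor satisfies*

$$\mathcal R_B\ge c\,\epsilon_B+C^{-1}\min\{1,N^q/m\}\quad\text{for some }B.$$

*Proof.* For (a), choose $\delta$ small in Theorem 4 when $q=1$, and in Theorem 1 when $q=2$. Predict zero if the remainder exceeds one. For (b), use Proposition 2 when $q=1$ or $N\le C$, and Theorem 2 otherwise. □

## 6. Random Designs

We finally check that Definition 1 covers independently sampled sources, including those with the squared exponential kernel.

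**Proposition 3.** *Let each source have $n$ i.i.d. inputs from a distribution $p_i$, and noise variance $\sigma^2$. Suppose that $\Sigma_i=\mathbb E_{p_i}\phi\phi^\top$ satisfies $\Sigma/\Gamma\preceq\Sigma_i\preceq\Sigma$ for some operator $\Sigma$. Put*

$$\lambda=\frac{\sigma^2}{nN^2},\qquad D=1+\max_i\sup_x\langle\phi(x),(\Sigma_i+\lambda I)^{-1}\phi(x)\rangle.$$

*If $n\ge CD\log(2NDm)$, the designs are $(1+O(\delta))\Gamma$-comparable with probability at least $1-1/m$. The error bounds of Theorems 3 and 4 then hold with both errors averaged over the source inputs.*

*Proof.* The dimension-free matrix Bernstein inequality (Minsker, 2017) has the following consequence. If i.i.d. vectors satisfy $\|v\|^2\le D$ and $\mathbb Evv^\top\preceq I$, with $D\ge1$, then their empirical second moment is within $\delta$ of its mean in operator norm, except with probability $CD\exp(-n/(CD))$.

Apply this to $v=(\Sigma_i+\lambda I)^{-1/2}\phi(x)$ for every $i$. Then $A_i+N^{-2}I$ is within a factor $1\pm\delta$ of $(n/\sigma^2)(\Sigma_i+\lambda I)$. Take $\Lambda=\Sigma+\lambda I$. If the designs are not comparable, predict zero, which adds at most $1/m$. □

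The assumption on $\Sigma_i$ holds whenever the $p_i$ have densities in $[1/\Gamma,1]$ relative to a common measure. To bound $D$, fix the kernel and $\sigma$. Suppose that the inputs lie in $[0,1]^d$ with Lebesgue densities bounded below, and that the reproducing kernel Hilbert space embeds in the Sobolev space of order $s>d/2$. We have

$$\langle\phi(x),(\Sigma_i+\lambda I)^{-1}\phi(x)\rangle=\sup_f\frac{f(x)^2}{\|f\|_{L^2(p_i)}^2+\lambda\|f\|_{\mathcal H}^2}.$$

The Gagliardo–Nirenberg inequality $\|f\|_\infty\lesssim\|f\|_{L^2}^{1-d/(2s)}\|f\|_{H^s}^{d/(2s)}$ then gives $D\lesssim1+\lambda^{-d/(2s)}$. For Matérn kernels, a source size polynomial in $N$ and $\log m$ therefore suffices. For the squared exponential kernel every $s$ is allowed, so $n\gtrsim N^a\log^2(2m)$ suffices for any fixed $a>0$.

## 7. Conclusions

We determined, up to logarithms, the worst-case cost of unknown similarities in well-specified multi-source *GP* regression with $\Gamma$-comparable source designs. The number of target labels needed is linear in $N$ for approximation factors above $K(K(\Gamma))$, and quadratic for factors between one and this constant. Above $K(\Gamma)$, a multi-scale stack of single-source models attains the linear rate.

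The upper bounds assume a known kernel and known noise variances, and the lower bounds use high-dimensional linear kernels. We have not settled the boundary case $c=K(K(\Gamma))$. We also do not know whether the linear rate can be attained in polynomial time for $K(K(\Gamma))<c\le K(\Gamma)$.
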